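\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\numberwithin{equation}{section}
\newcommand{\op}[1]{\textnormal{\textsc{#1}}}
\newcommand{\ar}{\mathsf{a}}
\newcommand{\se}{\mathsf{s}}
\begin{document}
\title{Deterministic Buffer Management with Class Segregation:\\ The Optimal Worst-Case Ratio and the Limits of Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a switch with class segregation, each queue holds packets of a single value, and one packet can be sent per time step. For queues of distinct values $v_1<\dots<v_m$ and a common capacity $B$, Al-Bawani and Souza proved that \op{greedy} is $(1+r)$-competitive, where $r=\max_i v_i/v_{i+1}$. In the worst case over the values and the number of queues, the ratio of \op{greedy} is $2$.

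For every $B$, we show that the optimal deterministic ratio in this worst case is exactly the same as when all packets have value $1$. This ratio $\rho_B$ is the value of an infinite linear program about a single queue, and it is attained by an auction among the queues. We prove, with explicit algorithms, that $\rho_2=13/7$, $\rho_3=41/23$, $\rho_B\le 13/7$ for all $B\ge2$, and $\rho_B\to e/(e-1)$.

For distinct values and a common capacity, we also determine all values and capacities for which a deterministic algorithm can beat \op{greedy}. Moreover, the bound $1+r$ can be replaced by a smaller one that depends only on $r$ and $B$ if and only if $B\ge2$ and $B>1/r-r$.
\end{abstract}

\section{Introduction}
A switch that supports Quality of Service (QoS) sorts its traffic into classes of different importance. Often each class has a queue of its own, and all queues share one outgoing link. A packet that finds its queue full is lost. The scheduler must therefore weigh the value of a queue against the risk that it overflows, without knowing the future traffic.

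We study this online problem by competitive analysis. The \emph{benefit} of an algorithm is the total value that it sends. An online algorithm \op{alg} is \emph{$c$-competitive} if $\op{opt}\le c\cdot\op{alg}$ on every input, where \op{opt} is the optimal offline benefit. All our results concern deterministic algorithms. Our lower bounds remain true if an additive constant, depending on the switch, is allowed.

\paragraph{Model and Notation.}
We use the model of Al-Bawani and Souza \cite{AS13}. A \emph{switch} has $n$ queues, and queue $k$ has a value $v_k>0$ and a capacity $B_k$, both known in advance. A time step consists of any number of arrive events followed by a send event, at which at most one stored packet is transmitted. The input is finite, and send events continue until the queues are empty. This is the \emph{general model}. In the \emph{restricted model}, there are $m\ge2$ queues with values $v_1<\dots<v_m$ and a common capacity $B$. There we write $v_0=0$ and $S_k=v_1+\dots+v_k$. In the \emph{unit-valued model}, all queues have value $1$ and capacity $B$.

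An algorithm is \emph{diligent} if it accepts whenever there is room, never discards a stored packet, and sends whenever it can. Any algorithm, even one that discards, can be replaced by a diligent one that simulates it and serves the same queue whenever possible. By induction over the events, the replacement is never behind at any queue, either in packets sent or in packets sent plus stored. We may thus assume diligence whenever it is convenient.

\paragraph{Related Work.}
The algorithm \op{greedy} always serves the most valuable non-empty queue. Al-Bawani and Souza \cite{AS13} showed that it is $2$-competitive in the general model and $(1+r)$-competitive in the restricted model, where $r=\max_i v_i/v_{i+1}$. They also proved a lower bound of $2-v_m/S_m$ for deterministic algorithms when $B=1$. Itoh and Yoshimoto \cite{IY} extended the bound $1+r$ to unequal capacities. Kawahara, Kobayashi and Maeda \cite{KKM} showed that, in the restricted model and for every $B$, the ratio of \op{greedy} is exactly
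\begin{equation}\label{eq:gamma}
1+\gamma,\qquad\text{where }\gamma=\max_{2\le k\le m}S_{k-1}/S_k .
\end{equation}
Their lower bound for arbitrary deterministic algorithms does not match this. We know of no earlier deterministic algorithm for the restricted model with a better ratio than \eqref{eq:gamma}.

More is known in the unit-valued model. For $B=1$, the optimal deterministic ratio tends to $2$ as $n$ grows \cite{AR}. Albers and Schmidt \cite{AlS} gave \op{semi-greedy}, whose ratio is about $17/9$ for large $B$ and is the optimal $13/7$ for $B=2$. They also proved a lower bound of $e/(e-1)$ for $n\gg B$, which Bienkowski \cite{Bi} extended to randomized algorithms. Azar and Litichevskey \cite{AL} reduced the problem to online matching and obtained the deterministic ratio $\frac{e}{e-1}(1+O(\log n)/B)$. Together with vertex-weighted matching \cite{AGKM}, their reduction gives a \emph{randomized} $e/(e-1)$-competitive algorithm for class segregation. Unit-valued algorithms have also been transferred, with a loss in the ratio, to FIFO queues that mix two values \cite{KMO}.

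\paragraph{Our Contribution.}
Our first result determines what replaces the worst-case ratio $2$ of \op{greedy}. We define a number $\rho_B$ by a linear program about one queue of capacity $B$. An algorithm \op{auction} is $\max_k\rho_{B_k}$-competitive in the general model (Theorem~\ref{thm:auction}). No smaller ratio is possible for all numbers of queues of capacity $B$, even if their values are equal or nearly equal (Theorem~\ref{thm:lower}). Hence, \emph{for each common capacity $B$, the general, restricted and unit-valued models have the same optimal worst-case ratio $\rho_B$}. We show that
\[
\rho_2=\frac{13}{7},\qquad \rho_3=\frac{41}{23},\qquad \rho_B\le\frac{13}{7}\ \ (B\ge2),\qquad \frac{e}{e-1}<\rho_B\le\frac{e}{e-1}+O(B^{-1/2}).
\]
These upper bounds come from explicit algorithms. For $B\ge4$ we have no closed form for $\rho_B$, and the exactly optimal bids are obtained by compactness.

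This improves the bound $1+r$ when $r>\rho_B-1$. Our second result covers every switch of the restricted model on which \op{greedy} can be improved at all. Let $\kappa$ be the smallest index that attains the maximum in \eqref{eq:gamma}, and call an index $h\ge2$ \emph{close} if
\[
v_h-v_{h-1}<\gamma\bigl((B-1)v_h+v_{h-1}\bigr).
\]
Then \emph{a ratio below $1+\gamma$ is achievable if and only if $B\ge2$ and some $h\le\kappa$ is close} (Theorems~\ref{thm:values} and~\ref{thm:greedy}). For example, with two values $1$ and $\alpha>1$, \op{greedy} is optimal exactly when $B=1$ or $B\le\alpha+1-2/\alpha$. Likewise, the bound $1+r$ can be lowered uniformly in $m$ and the values if and only if $B\ge2$ and $B>1/r-r$ (Theorems~\ref{thm:r} and~\ref{thm:greedy}). These conditions are exact, but the gains that we prove under them are small and not optimized.

\section{An Online Algorithm \op{auction}}
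Number the packets arriving at a queue of capacity $B$ by $1,2,\dots$, whether or not they are accepted. Packet $j$ is \emph{alive} from its arrival until the arrival of packet $j+B$, or forever if there is no such packet. An \emph{assignment} matches send events to distinct packets that are alive at those events. The following view is that of Azar and Litichevskey \cite{AL}.

\begin{observation}\label{obs:alive}
The largest total value of an assignment is \op{opt}. An assignment built online gives an online algorithm with at least the same benefit.
\end{observation}
\begin{proof}
Let a diligent \op{opt} send the oldest packet of the queue it serves, and let it drop the oldest packet instead of the new one at an overflow. Its queue lengths and benefit do not change. Each queue now always holds its most recent arrivals, which are alive. Conversely, an assignment is realized by storing exactly the alive packets that have not been sent.
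\end{proof}

The \emph{history} of a queue lists its arrivals ($\ar$) and sends ($\se$) since it was last empty. Formally, the word $\ar$ is a history with \emph{load} $x(\ar)=1$. A history $w$ is \emph{open} if $x(w)>0$, and \emph{closed} otherwise. If $w$ is open, then $w\ar$ and $w\se$ are histories, with $x(w\ar)=\min\{B,x(w)+1\}$ and $x(w\se)=x(w)-1$. We write $u\preceq w$ if $u$ is a prefix of $w$, possibly $w$ itself, and $|w|_\ar$ and $|w|_\se$ for the numbers of letters. The $j$-th packet of $w$ is alive at the prefixes in
\[
\Lambda_j(w)=\{u\preceq w: j\le|u|_\ar<j+B\}.
\]
A \emph{bid rule} is a function $\beta$ from histories to $[0,1]$ that vanishes on closed histories. Let
\[
C_\beta(w)=\sum_{u:\,u\se\preceq w}\beta(u)+\sum_{j=1}^{|w|_\ar}\ \max_{u\in\Lambda_j(w)}\bigl(1-\beta(u)\bigr).
\]
The rule is \emph{$c$-feasible} if $C_\beta(w)\le c\,|w|_\se$ for every closed $w$. We define $\rho_B$ as the least $c$ for which a $c$-feasible rule exists.

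The rule that equals $1$ on all open histories is $2$-feasible, because a closed $w$ has $\min\{B,|w|_\ar\}\le|w|_\se$. The least $c$ exists because the rules form a compact product space and each constraint is closed.

\op{auction} uses a bid rule $\beta_k$ for each queue $k$. It is diligent. At a send event, each non-empty queue $k$ with current history $w$ bids $v_k\beta_k(w)$, and a highest bidder is served. The analysis is in the primal-dual style used for online allocation \cite{MSVV,BJN}. In Section~\ref{sec:lower} we show that no deterministic algorithm does better in the worst case.

\begin{theorem}\label{thm:auction}
In the general model, \op{auction} is $c$-competitive if all its rules are $c$-feasible. With optimal rules, it is $\max_k\rho_{B_k}$-competitive.
\end{theorem}
\begin{proof}
The events at each queue of \op{auction} split into closed histories. To the $j$-th packet of a closed history $w$ of queue $k$, attach the amount $v_k\max_{u\in\Lambda_j(w)}(1-\beta_k(u))$. To each send event, attach its winning bid, or $0$ if nothing is sent. The amounts add up to the sum of $v_kC_{\beta_k}(w)$ over all queues and their closed histories. This is at most $c\cdot\op{auction}$.

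Suppose that an optimal assignment matches a send event $t$ to the $j$-th packet of a closed history $w$ of queue $k$. If $w$ has ended before $t$, then $w\in\Lambda_j(w)$, and the packet carries $v_k$. Otherwise, the history $u$ of the queue just before $t$ lies in $\Lambda_j(w)$. Then the packet carries at least $v_k(1-\beta_k(u))$, and $t$ carries at least $v_k\beta_k(u)$. In both cases the pair carries at least $v_k$. The pairs are disjoint, so $\op{opt}\le c\cdot\op{auction}$.
\end{proof}

\subsection{The Small-Buffer Case}\label{sec:small}
\begin{theorem}\label{thm:small}
We have $\rho_2\le13/7$ and $\rho_3\le41/23$. In the general model with all capacities at least $2$, there is an explicit $13/7$-competitive algorithm.
\end{theorem}

We first restate feasibility. Put $p=1-\beta$. The \emph{charge} of packet $j$ in $w$ is the maximum of $p$ over $\Lambda_j(w)$, and a send that follows the prefix $u$ \emph{earns} $c-1+p(u)$. The \emph{deficit}
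\[
\Delta(w)=C_\beta(w)-c\,|w|_\se
\]
is the total charge minus the total earnings. Appending a letter raises the charges of the at most $B$ alive packets to the new value of $p$, if they were lower. A rule is $c$-feasible if and only if $\Delta\le0$ on all closed histories.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $B=2$ and $c=13/7$, and measure $p$ and $\Delta$ in units of $1/7$. Put $p(\ar)=1$, and $p=0$ after every other arrival. After a send, put $p=3$ if the load is $1$ and $p=7$ if it is $0$. These priorities follow those of \op{semi-greedy} \cite{AlS}.

We have $\Delta(\ar)=1$ and $\Delta(\ar\se)=0$. Further arrivals leave $\Delta$ unchanged. A send at load $2$ earns $6$ and raises the charges by at most $2\cdot3$. A send at load $1$, other than in $\ar\se$, earns $9$ and raises them by at most $2\cdot4$. Thus $\Delta\le1$ on open histories and $\Delta\le0$ on closed ones.

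Let $B=3$ and $c=41/23$, and use units of $1/23$. Put $p(\ar)=5$, $p(\ar\ar\se)=10$ and $p(\ar\ar\se\ar)=1$. Every other history has $p=0$ if it ends with $\ar$. If it ends with $\se$, it has $p=6$, $14$ or $23$ for load $2$, $1$ or $0$, respectively. Direct calculation gives
\[
\begin{array}{c|ccccccc}
w&\ar&\ar\se&\ar\ar&\ar\ar\se&\ar\ar\se\se&\ar\ar\se\ar&\ar\ar\se\ar\se\\\hline
\Delta(w)&5&0&5&2&0&3&5
\end{array}
\]
Every other history ends in one of the following ways.
\begin{enumerate}[(1)]
\item An arrival. It leaves $\Delta$ unchanged.
\item A send at load $3$. It earns $18$ and raises the charges by at most $3\cdot6$.
\item A send at load $2$ that follows a send. It earns $24$ and raises them by at most $3\cdot8$.
\item A send at load $2$ that follows an arrival. It earns $18$. Before that arrival $p$ was $14$, since the exceptions are in the table. So only the charge of the newest packet is raised, by $14$.
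\item A send at load $1$. Here too $p$ was $14$. It earns $32$ and raises the charges by at most $3\cdot9$.
\end{enumerate}
By induction, $\Delta\le5$ on open histories and $\Delta\le0$ on closed ones.

Finally, consider a queue of any capacity $B\ge2$. Partition the residues modulo $B$ into classes of sizes $2$ and $3$. Treat the packets whose numbers fall into a class of size $b$ as the input of a virtual queue of capacity $b$ and the same value. Packet $j+B$ is the $b$-th successor of packet $j$ in its virtual queue, so each packet is alive at the same times as before. By Observation~\ref{obs:alive}, \op{opt} is unchanged. The schedule of \op{auction} on the virtual queues gives an online assignment, as in the proof of that observation, and hence a $13/7$-competitive algorithm for the real queues.
\end{proof}

Together with Theorem~\ref{thm:lower}, this shows that $\rho_B\le13/7$ for all $B\ge2$.

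\subsection{The Large-Buffer Case}
Let $e_b=(1+1/b)^b$. We group packets into blocks and use the known algorithm for online $b$-matching \cite{KP} in its vertex-weighted form \cite{ASb}. We include its short analysis.

\begin{theorem}\label{thm:large}
In the general model with all capacities at least $B$, an explicit algorithm satisfies $\op{opt}\le\bigl(\frac{e}{e-1}+O(B^{-1/2})\bigr)\op{alg}+\sum_kB_kv_k$, with an absolute implied constant. Moreover, $\rho_B\le\frac{e}{e-1}+O(B^{-1/2})$.
\end{theorem}
\begin{proof}
Let $b=\lceil\sqrt B/2\rceil$ and $\theta=1-(2b-2)/B>0$. Cut the arrivals of each queue into consecutive blocks of $b$ packets. A block is \emph{available} while all its $b$ packets are alive. For $0\le i\le b$, put $p_i=((1+1/b)^i-1)/(e_b-1)$. An available block of value $v$ from which $i<b$ packets have been sent bids $v(1-p_i)$, and a highest bidder is served.

Attach the winning bid to each send event. Attach $vp_i$ to each packet of a block that is served $i$ times in total. Since
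\[
\sum_{l<i}(1-p_l)+bp_i=\frac{e_b}{e_b-1}\,i,
\]
the amounts add up to $\frac{e_b}{e_b-1}\op{alg}$. A send event and a packet of a block available at that event together carry at least the packet's value. So every assignment that uses only available blocks has value at most $\frac{e_b}{e_b-1}\op{alg}$.

Fix an optimal assignment and a queue $k$. Let $T$ be the set of send events assigned to $k$ after its first $B_k$ arrivals. This leaves out fewer than $B_k$ of the events assigned to $k$. At each event of $T$, the alive packets form an interval of length $B_k$. Deleting $b-1$ packets at both ends leaves its \emph{core}, whose packets all lie in available blocks.

Intervals of length $\ell$ whose left ends have successive gaps $g_i$ cover $\ell+\sum_i\min\{\ell,g_i\}$ points. Hence, for every $T'\subseteq T$, the cores cover at least $\theta$ times as many packets as the full intervals, and so at least $\theta|T'|$ packets. By the deficiency form of Hall's theorem, at least $\theta|T|$ events of $T$ can be matched to distinct packets in their cores. Summing over the queues gives
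\[
\theta\Bigl(\op{opt}-\sum_kB_kv_k\Bigr)\le\frac{e_b}{e_b-1}\,\op{alg}.
\]
As $e_b=e-O(1/b)$, the first claim follows. The second follows from Theorem~\ref{thm:lower}, which allows additive constants.
\end{proof}

\section{An Online Algorithm \op{yield}}
In this section we consider the restricted model with $B\ge2$. An \emph{$i$-period} of our algorithm is a maximal run of consecutive time steps in each of which, just before the send event, one of its queues $i,\dots,m$ is non-empty. Periods play the role of the red intervals of \cite{AS13}. The queues $i,\dots,m$ are empty at both ends of an $i$-period and receive no packets outside $i$-periods. For $j>i$, every $j$-period lies inside an $i$-period.

\op{yield} is diligent and has as a parameter a set $H\subseteq\{2,\dots,m\}$ without two consecutive indices. At a send event, let $h$ be the highest non-empty queue. \op{yield} serves $h$, unless $h\in H$ and all of the following hold:
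\begin{enumerate}[(1)]
\item at least $B-1$ packets have been sent from queue $h$ in the current $h$-period;
\item queue $h-1$ is full;
\item queue $h$ has not yet yielded in the current $(h-1)$-period.
\end{enumerate}
In that case queue $h$ \emph{yields}, and queue $h-1$ is served.

\begin{theorem}\label{thm:values}
Let $B\ge2$, and suppose that some index $h\le\kappa$ is close. Then, for a suitable $H$, the competitive ratio of \op{yield} is strictly below $1+\gamma$.
\end{theorem}

\begin{theorem}\label{thm:r}
Let $0<r<1$, $B\ge2$ and $B>1/r-r$. There is a $\delta=\delta(r,B)>0$ such that, for all $m$ and all values with $v_i\le rv_{i+1}$, \op{yield} with a suitable $H$ is $(1+r-\delta)$-competitive.
\end{theorem}

Fix an input and a diligent \op{opt}. For a stretch $X$ of consecutive events, let $A_j(X)$ and $A^*_j(X)$ count the packets that \op{yield} and \op{opt} accept at queue $j$ during $X$. Define
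\[
L_i(X)=\sum_{j\ge i}\bigl(A^*_j(X)-A_j(X)\bigr),\qquad a_j(X)=\min\{B,A_j(X)\}.
\]
Let $\bar A_j(X)$ be the sum of $a_j(I)$ over the $j$-periods $I$ inside $X$. If neither end of $X$ cuts a $j$-period, then $a_j(X)\le\bar A_j(X)$. Finally, for any index $k$, let
\[
U_i^k(X)=\sum_{j\ge i,\ j\ne k}\bar A_j(X).
\]

\begin{lemma}\label{lem:snapshot}
Let $X$ be an initial part of an $i$-period, and let $y\in\{0,1\}$ be the number of yields of queue $i$ in $X$. Let $x_j$ be the length of queue $j$ of \op{yield} at the end of $X$. Then, for every $k$,
\begin{align}
L_i(X)&\le y+\sum_{j\ge i}\bigl(a_j(X)-x_j\bigr),\label{eq:snap}\\
L_i(X)&\le y+\sum_{j\ge i,\ j\ne k}a_j(X).\label{eq:omit}
\end{align}
\end{lemma}
\begin{proof}
Let $X$ contain $N$ send events. At the queues $j\ge i$, \op{yield} accepts exactly $N-y+\sum_{j\ge i}x_j$ packets in $X$. It accepts the first $B$ arrivals at each of them. So, of the packets that \op{opt} accepts in $X$, at most $a_j(X)$ remain in queue $j$, while at most $N$ have been sent. This gives \eqref{eq:snap}.

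If \op{yield} rejects nothing at these queues in $X$, then $L_i(X)\le0$. Otherwise, apply \eqref{eq:snap} just after the last such rejection. At that moment some $x_j$ equals $B\ge a_k(X)$, and $L_i$ does not increase afterwards. This gives \eqref{eq:omit}.
\end{proof}

For an $i$-period $J$, let $P_i(J)=1$ if queue $i$ yields in $J$ and $A_i(J)\ge2B-1$, and let $P_i(J)=0$ otherwise. The next lemma shows that only these yields need to be paid for.

\begin{lemma}\label{lem:period}
For every $i$-period $J$ and every $k$, we have $L_i(J)\le U_i^k(J)+P_i(J)$.
\end{lemma}
\begin{proof}
By \eqref{eq:omit}, we need only consider the case that $i$ yields in $J$ and $A_i(J)<2B-1$. At least $B-1$ packets leave queue $i$ before the yield, so this queue is never full afterwards in $J$. Hence $L_i(J)\le L_i(X)+\sum_IL_{i+1}(I)$, where $X$ is the part of $J$ before the yield and $I$ ranges over the later $(i+1)$-periods in $J$. Since $i+1\notin H$, inequality \eqref{eq:omit} applies to each term with $y=0$. The step of the yield lies in no $(i+1)$-period, so the resulting bounds add up to at most $U_i^k(J)$.
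\end{proof}

The gain appears one level lower, whether or not a yield takes place.

\begin{lemma}\label{lem:gain}
Let $h\in H$, and let $J$ be an $(h-1)$-period.
\begin{enumerate}[(a)]
\item If $h$ yields in $J$ and $A_{h-1}(J)=B$, then $L_{h-1}(J)\le U_{h-1}^k(J)-1$ for every $k$.
\item The difference $L_{h-1}(J)-\sum_{j>h}\bar A_j(J)$ is at most $0$, $B-1$ or $B$, according as $A_{h-1}(J)$ is less than, equal to or greater than $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Recall that the queues $h-1$ and $h+1$ never yield.

(a) Queue $h-1$ is full just before the yield and accepts only $B$ packets in $J$. So no packet arrives there later in $J$. Let $X$ be the part of $J$ up to the end of the $h$-period that contains the yield.

If a queue $j\ge h$ rejects a packet in $X$ after the yield, consider the moment just after the last such rejection. Then $x_j=B$ and $x_{h-1}=B-1\ge1$. Otherwise, consider the moment just before the yield, when $x_{h-1}=B$ and $x_h\ge1$. In both cases $L_{h-1}$ does not increase in the rest of $X$, and \eqref{eq:snap} gives
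\[
L_{h-1}(X)\le\sum_{j\ge h-1}a_j(X)-B-1\le\sum_{j\ge h-1,\ j\ne k}a_j(X)-1.
\]
Now add Lemma~\ref{lem:period} for the later $h$-periods of $J$, in which $h$ does not yield.

(b) If $A_{h-1}(J)>B$, use Lemma~\ref{lem:period} with $k=h$. If $A_{h-1}(J)=B$ and $h$ yields, use (a) with $k=h$. In all other cases $h$ does not yield in $J$, so every $h$-period $I$ in $J$ satisfies
\begin{equation}\label{eq:upperperiods}
L_h(I)\le\sum_{j>h}\bar A_j(I).
\end{equation}
If queue $h-1$ rejects nothing in $J$, then $L_{h-1}(J)\le L_h(J)$, and we are done. This covers the case $A_{h-1}(J)<B$.

It remains to treat the case that $A_{h-1}(J)=B$, queue $h-1$ rejects a packet, and $h$ does not yield. Let $X$ be the part of $J$ before the first send from queue $h-1$. This queue is never full after that send, so it is full at the end of $X$. All higher queues are empty at that moment. By \eqref{eq:upperperiods} for the later $h$-periods, it suffices to show that
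\begin{equation}\label{eq:goal}
L_{h-1}(X)\le B-1+\sum_{j>h}\bar A_j(X).
\end{equation}
If $A_h(X)<B$, this follows from \eqref{eq:snap}.

Otherwise, split $X$ into $X_1$ and $X_2$ just after its last send from queue $h$. The queues above $h$ are empty at that send event. All send events of $X$ lie in one $h$-period, which starts with $J$. So conditions (1) and (3) for a yield held at that event, and queue $h-1$ was not full. Thus at most $B-1$ packets arrive at queue $h-1$ in $X_1$. No packet arrives at queue $h$ in $X_2$, and $X_2$ contains exactly $N=\sum_{j>h}A_j(X_2)$ send events.

Count the packets accepted at queue $h-1$ in $X$, together with those accepted above $h$ in $X_2$. For \op{yield} there are $B+N$. Of its own such packets, \op{opt} sends at most $B-1$ in $X_1$ and at most $N$ in $X_2$, and it stores at most $B+\sum_{j>h}a_j(X_2)$ at the end. Hence
\[
L_{h-1}(X)\le L_h(X_1)+B-1+\sum_{j>h}a_j(X_2).
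\]
By \eqref{eq:omit}, $L_h(X_1)\le\sum_{j>h}a_j(X_1)$. The split cuts no $j$-period with $j>h$, so \eqref{eq:goal} follows.
\end{proof}

From now on, quantities without an argument refer to the whole input, and $P_i=\sum_JP_i(J)$. Put $E_j=A_j-\bar A_j\ge0$ and $d_i=v_i-v_{i-1}$. Summation by parts and Lemma~\ref{lem:period} give
\begin{equation}\label{eq:sum}
\op{opt}-\op{yield}=\sum_id_iL_i,\qquad L_i\le U_i^k+P_i\quad\text{for all }i,k.
\end{equation}
For $h\in H$ and every $k$, we also have
\begin{equation}\label{eq:pay}
(B-1)P_h\le E_h,\qquad P_h\le E_{h-1}+U_{h-1}^k-L_{h-1}.
\end{equation}
The first inequality follows from the definition of $P_h$. In the second, each $(h-1)$-period $J$ contributes a non-negative amount to the right side. If $h$ yields in $J$, which happens at most once, then $A_{h-1}(J)\ge B$. In that case $J$ contributes at least $1$, through either $E_{h-1}$ or Lemma~\ref{lem:gain}(a).

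\begin{proof}[Proof of Theorem~\ref{thm:values}]
Let $h$ be the smallest close index, and take $H=\{h\}$. Then $d_h=\theta\gamma((B-1)v_h+v_{h-1})$ for some $\theta\in(0,1)$. Also $d_{h-1}\ge\gamma v_{h-1}$: for $h=2$ this holds because $\gamma<1$, and for $h>2$ because $h-1$ is not close.

Put $U_i=\min_kU_i^k$, $R=U_{h-1}-L_{h-1}\ge0$ and $E=\sum_jE_j$. For $1\le\ell\le\max_j\bar A_j$, let $T_\ell=\{j:\bar A_j\ge\ell\}$. Then
\[
U_i=\sum_\ell\max\bigl\{0,\,|T_\ell\cap\{i,\dots,m\}|-1\bigr\},
\]
and therefore
\[
\gamma\sum_jv_j\bar A_j-\sum_id_iU_i=\sum_\ell g(T_\ell),\qquad\text{where } g(T)=v_{\max T}-(1-\gamma)\sum_{j\in T}v_j.
\]
If $k=\max T$, then $g(T)\ge v_k-(1-\gamma)S_k\ge0$. We have $g(T)=0$ only if $T=\{1,\dots,k\}$ and $k$ attains the maximum in \eqref{eq:gamma}. Such a set contains $h-1$ and $h$, since $h\le\kappa\le k$.

Let $n_0$ and $n_1$ count the indices $\ell$ with $g(T_\ell)=0$ and $g(T_\ell)>0$, respectively. Let $\eta>0$ be the minimum of $(1-\theta)\gamma v_1$ and all positive values of $g$. It does not depend on the input. By \eqref{eq:pay}, $d_hP_h\le\theta\gamma(v_hE_h+v_{h-1}E_{h-1}+v_{h-1}R)$. With \eqref{eq:sum}, we obtain
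\[
(1+\gamma)\op{yield}-\op{opt}\ge\sum_\ell g(T_\ell)+\gamma\sum_jv_jE_j+d_{h-1}R-d_hP_h\ge\eta\,(n_1+E+R).
\]
Lemma~\ref{lem:gain}(b) implies $L_{h-1}\le\sum_{j>h}\bar A_j+\frac{B}{B+1}A_{h-1}$. Since $\bar A_{h-1},\bar A_h\ge n_0$ and $\max_j\bar A_j=n_0+n_1$, this gives
\[
R\ge\bar A_{h-1}+\bar A_h-(n_0+n_1)-\frac{B}{B+1}A_{h-1}\ge\frac{n_0}{B+1}-n_1-E.
\]
Thus $\op{yield}\le S_m(n_0+n_1+E)\le(B+2)S_m(n_1+E+R)$. The competitive ratio is therefore at most $1+\gamma-\eta/((B+2)S_m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:r}]
Let $\mu=\min\{r,1-r\}$. We have $1-r<r(B-1)+\mu r$. For $r\le1/2$ this is the assumption $B>1/r-r$, and for $r>1/2$ it follows from $B\ge2$. By continuity, there are $z\in(0,r)$ and $\theta\in(0,1)$, depending only on $r$ and $B$, such that
\[
1-z=\theta\bigl(r(B-1)+\mu z\bigr).
\]
Call $j$ \emph{steep} if $v_{j-1}<zv_j$. In particular, $1$ is steep. Let $H$ consist of the even indices that are not steep.

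Put $R_i=\sum_{j>i}\bar A_j+P_i-L_i$. By \eqref{eq:sum}, $R_i\ge\bar A_j-\bar A_i$ for all $j\ge i$, and so $R_i\ge0$. Let $\sigma_j=E_j+R_j+\bar A_j$ if $j$ is steep, and $\sigma_j=E_j+R_j$ otherwise. Note that $d_j\ge\mu v_j$ for all $j$. For $h\in H$, inequality \eqref{eq:pay} with $k=h-1$ gives
\[
d_hP_h\le(1-z)v_hP_h\le\theta\bigl(rv_hE_h+rv_{h-1}E_{h-1}+d_{h-1}R_{h-1}\bigr).
\]
The pairs $\{h-1,h\}$ are disjoint. With $\eta=\min\{r-z,(1-\theta)\mu\}$, we get
\begin{align*}
(1+r)\op{yield}-\op{opt}&=\sum_j\bigl((rv_j-v_{j-1})\bar A_j+rv_jE_j+d_jR_j\bigr)-\sum_{h\in H}d_hP_h\\
&\ge\eta\sum_jv_j\sigma_j.
\end{align*}
We claim that, for every $j$,
\begin{equation}\label{eq:local}
v_jA_j\le Bz^{-3}\sum_{i=\max\{1,j-3\}}^{j}v_i\sigma_i.
\end{equation}
Summing over $j$ then proves the theorem with $\delta=\eta z^3/(4B)$.

Suppose that one of $j-2,j-1,j$ is a steep index, and let $i$ be the largest such index. Then $v_j\le z^{-2}v_i$ and $A_j\le E_j+\bar A_i+R_i$, which gives \eqref{eq:local}.

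Otherwise, some $h\in\{j-2,j-1\}$ lies in $H$, and $v_j\le z^{-3}v_{h-1}$. Let $N$ count the $h$-periods $I$ with $A_h(I)\ge B$. In every other $h$-period, queue $h$ rejects nothing. There $L_h(I)\le L_{h+1}(I)\le U_{h+1}^j(I)$, by Lemma~\ref{lem:period} and since $h+1\notin H$. Applying the lemma directly to the $N$ counted periods and summing, we get $L_h\le U_{h+1}^j+BN+P_h$. Equivalently, $\bar A_j\le R_h+BN$.

By Lemma~\ref{lem:gain}(b), an $(h-1)$-period that contains $N'\ge1$ of the counted periods contributes at least $BN'-(B-1)\ge N'$ to $E_{h-1}+R_{h-1}$. The other $(h-1)$-periods contribute at least $0$. So $N\le E_{h-1}+R_{h-1}$. Hence $A_j\le\sigma_j+\sigma_h+B\sigma_{h-1}$, and \eqref{eq:local} follows.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We now show that the ratio of \op{auction} and the conditions of Theorems~\ref{thm:values} and~\ref{thm:r} are best possible. Throughout, \op{alg} is a diligent deterministic online algorithm and \op{adv} is an offline algorithm. Each construction can be repeated once all queues have drained, so additive constants do not affect the bounds.

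\subsection{The Worst Case over All Values}
\begin{theorem}\label{thm:lower}
For every $B\ge1$ and $0<c<\rho_B$, there are $n$ and $\varepsilon>0$ with the following property. On any switch with $n$ queues of capacity $B$ and values in $[1,1+\varepsilon]$, no deterministic online algorithm is $c$-competitive.
\end{theorem}

Like the adversaries of \cite{KP,AlS}, ours separates queues according to the service they have received. Here the proportions come from the dual of the program that defines $\rho_B$. An algorithm need not serve the queues of a group evenly, so we control only the total load of each group.

\begin{proof}
\emph{A dual solution.} No bid rule is $c$-feasible. By compactness, there is a finite set $W$ of closed histories with
\[
\min_\beta\max_{w\in W}\bigl(C_\beta(w)-c\,|w|_\se\bigr)>0.
\]
A \emph{plan} consists of a history $w\in W$ and a choice of $\varphi(j)\in\Lambda_j(w)$ for every packet $j$ of $w$. The inner maximum is the maximum, over the finitely many plans, of the affine functions
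\[
\sum_{u:\,u\se\preceq w}\beta(u)+\sum_j\bigl(1-\beta(\varphi(j))\bigr)-c\,|w|_\se .
\]
These involve only finitely many values of $\beta$. By the minimax theorem, some convex combination of them has a positive minimum over $\beta$. By continuity, its coefficients may be taken rational. Clearing denominators gives a finite multiset of plans whose functions have a positive sum for every $\beta$.

Let $f(u)$ count the plans in this multiset whose history has the prefix $u$. For open $u$, we have $f(u)=f(u\ar)+f(u\se)$. Let $o(u)$ count the pairs of a plan and a packet $j$ with $\varphi(j)=u$. For each open $u$, choose $\beta(u)\in\{0,1\}$ to minimize $f(u\se)\beta(u)+o(u)(1-\beta(u))$. This shows that $Y^*>cY$, where
\[
Y=\sum_{u\text{ open}}f(u\se),\qquad Y^*=\sum_{u\text{ open}}\min\{f(u\se),o(u)\}+\sum_{u\text{ closed}}o(u).
\]
Let $K=B\sum_{w\in W}|w|$, where $|w|$ is the length of $w$. Taking several copies of the multiset scales $Y$ and $Y^*$ but not $K$. So we may assume that $Y^*>c(1+\varepsilon)(Y+K)$ for some $\varepsilon>0$. Let $n=f(\ar)$ be the number of plans.

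\emph{The input.} The adversary keeps the queues partitioned into groups $Q_u$, labelled by histories, and ignores empty groups. When $Q_u$ is formed, the following will hold:
\begin{enumerate}[(i)]
\item $|Q_u|=f(u)$, and exactly $|u|_\ar$ packets have arrived at each queue of $Q_u$;
\item \op{alg} stores at most $x(u)f(u)+B|u|$ packets in $Q_u$.
\end{enumerate}
Initially one packet arrives at each queue, and all queues form $Q_\ar$. A group with a closed label is never touched again.

A send event is \emph{booked} to an open group if \op{alg} serves one of its queues. If \op{alg} is entirely empty, the event is booked to any one open group. As soon as $f(u\se)$ events have been booked to an open group $Q_u$, the adversary splits it into $Q_{u\se}$ and $Q_{u\ar}$. It does so at once if $f(u\se)=0$. One packet then arrives at each queue of $Q_{u\ar}$, before the next send event.

We show that the split can preserve (ii). Write $f=f(u)$, $t=f(u\se)$, $x=x(u)\ge1$ and $Z=B|u|$. Either every booked event removed a packet from $Q_u$, or its queues are now all empty. In both cases its total load is at most $xf-t+Z$.

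Start with the set $Q'$ of its $t$ shortest queues. The load of $Q'$ is at most $(x-1)t+Z$. Indeed, either every queue of $Q'$ has length at most $x-1$, or all the other queues have length at least $x$. Now move from $Q'$ towards the set of the $t$ longest queues, exchanging one queue at a time. Stop as soon as $Q_u\setminus Q'$ has load at most $x(f-t)+Z$. By averaging, this happens at the latest when $Q_u\setminus Q'$ consists of the $f-t$ shortest queues.

An exchange changes the load by at most $B$. So, if any exchange was made, $Q_u\setminus Q'$ has load more than $x(f-t)+Z-B$, and $Q'$ has load less than $(x-1)t+B$. In either case $Q_{u\se}=Q'$ satisfies (ii). After its arrivals, $Q_{u\ar}=Q_u\setminus Q'$ has load at most $\min\{B,x+1\}(f-t)+Z$, so it satisfies (ii) as well.

\emph{The benefits.} At most $Y$ events are booked. While an open group exists, every unbooked send event removes a packet from a closed group. By (ii), the closed groups hold at most $K$ packets in total when they are formed. Thus the process ends with all groups closed, and \op{alg} sends at most $Y+K$ packets.

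For each closed $w$, match the $f(w)$ queues of $Q_w$ to the $f(w)$ plans with history $w$. A queue with plan $(w,\varphi)$ has passed through $Q_u$ for every history $u\preceq w$. By (i), its $j$-th packet is alive during its whole stay in $Q_{\varphi(j)}$. Reserve this packet for the label $\varphi(j)$.

For open $u$, the $o(u)$ reserved packets are alive at all $f(u\se)$ events booked to $Q_u$. \op{adv} assigns $\min\{f(u\se),o(u)\}$ of them to these events. Packets reserved for closed labels stay alive forever and are assigned at the end. By Observation~\ref{obs:alive},
\[
\op{opt}\ge Y^*>c(1+\varepsilon)(Y+K)\ge c\cdot\op{alg}.\qedhere
\]
\end{proof}

The values in Theorem~\ref{thm:lower} may be all equal or all distinct. So $\rho_B$ is the optimal worst-case ratio in all three models. Numerical lower bounds can now be derived from a single queue. The next one recovers the bounds $2$, $13/7$ and $e/(e-1)$ of \cite{AR,AlS}, and it matches Theorem~\ref{thm:small} for $B=3$.

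\begin{theorem}
For every $B\ge1$,
\[
\rho_B\ge1+\frac{B+1}{B(e_B-1)+1}>\frac{e}{e-1}.
\]
In particular, $\rho_1=2$, $\rho_2=13/7$ and $\rho_3=41/23$.
\end{theorem}
\begin{proof}
Take a $c$-feasible rule, with $p$ and $\Delta$ as in Section~\ref{sec:small}. Let $D$ be the supremum of $\Delta$ over open histories. At most $B$ sends close any open history, and each earns at most $c$. So $D$ is finite. From $\Delta(\ar\se)\le0$ we get $D\ge\Delta(\ar)=p(\ar)\ge2-c$.

Choose an open $w$ with $\Delta(w)\ge D-\varepsilon$. For $0\le i\le B$, let $w_i=w\ar^B\se^i$, and let $G_i=\sum_{l<i}(c-1+p(w_l))$ be the earnings of its last $i$ sends. The last $B$ packets are alive at $w_i$, so
\[
\Delta(w_i)\ge D-\varepsilon+Bp(w_i)-G_i.
\]
For $i<B$, the history $w_i$ is open, and hence $Bp(w_i)\le G_i+\varepsilon$. Thus $G_{i+1}\le(1+1/B)G_i+c-1+\varepsilon/B$, which gives $G_B\le(B(c-1)+\varepsilon)(e_B-1)$.

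The history $w_B$ is closed, so $D-\varepsilon+B\le G_B$. Letting $\varepsilon\to0$, we obtain $2-c+B\le B(c-1)(e_B-1)$. This is the first inequality. The second holds because $B(e_B-1)+1<(B+1)(e-1)$.
\end{proof}

\subsection{The Case of Fixed Values}
\begin{theorem}\label{thm:greedy}
Consider the restricted model.
\begin{enumerate}[(a)]
\item If $B=1$, or if no index $h\le\kappa$ is close, then every deterministic online algorithm has competitive ratio at least $1+\gamma$.
\item Let $0<r<1$, and suppose that $B=1$ or $B\le1/r-r$. For the values $v_i=r^{-i}$, the optimal deterministic ratio tends to $1+r$ as $m\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $B=1$, apply the lower bound of \cite{AS13} to the values $v_1,\dots,v_\kappa$. It equals $2-v_\kappa/S_\kappa=1+\gamma$.

Let $B\ge2$. The adversary fills the queues $1,\dots,\kappa$, sets $h=\kappa$, and plays rounds while $h\ge2$. At the start of a round, the queues $1,\dots,\kappa$ of \op{adv} are full. The queues $1,\dots,h$ of \op{alg} are full, and its other queues are empty. Nothing arrives during the round, which ends in one of two ways.
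\begin{enumerate}[(1)]
\item \op{alg} first serves a queue below $h$ in some step $t\le B$ of the round. Then \op{adv} serves queue $h$ in all $t$ steps. Since $h$ is not close,
\[
tv_h\ge(1+\gamma)\bigl((t-1)v_h+v_{h-1}\bigr).
\]
So \op{adv} gains at least $1+\gamma$ times as much as \op{alg} in this round. Now $B$ packets arrive at each of the queues $1,\dots,h$, and $h$ is unchanged.
\item \op{alg} serves queue $h$ for $B$ steps. Then \op{adv} serves queue $h-1$ in these steps. Now $B$ packets arrive at queue $h-1$, and $h$ decreases by one.
\end{enumerate}
When $h=1$, the input ends and both algorithms drain their queues. In the rounds of type (2) and the drain together, \op{alg} gains $BS_\kappa$, while \op{adv} gains $BS_{\kappa-1}+BS_\kappa=(1+\gamma)BS_\kappa$.

If $h=1$ is never reached, we stop after arbitrarily many rounds of type (1). All other gains of \op{alg} are bounded, so the ratio is at least $1+\gamma$ in the limit.

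(b) Here $\gamma\le r$, and $\gamma\to r$ as $m\to\infty$. If $B\le1/r-r$, then $\gamma(B-1+r)\le r(B-1+r)\le1-r$, so no index is close. Thus (a) applies in both cases, and by \eqref{eq:gamma} the optimal ratio is $1+\gamma$.
\end{proof}

\end{document}
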